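\documentclass[nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\hmin}{H^{\varepsilon}_{\min}}
\newcommand{\pw}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Hout}{\hmin(\hat{\boldsymbol{\Pi}}|\mathbf{KTG}E)_{\rho_{|\Omega}}}

\begin{document}
\title{A Short Proof of Entropy Accumulation under the Adaptive Hardcore Bit Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical verifier can certify randomness from one untrusted quantum device, provided that the device is computationally bounded. Merkulov and Arnon-Friedman gave an explicit finite-size bound on the smooth min-entropy produced by such a protocol. Their proof combines Jordan's lemma, an entropic uncertainty relation, a continuity bound, a chain rule and two applications of the entropy accumulation theorem.

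We give a short proof that needs none of these tools. It consists of one single-round estimate, derived from textbook matrix inequalities, and an induction over the rounds. The protocol and the assumptions are unchanged: the device has polynomial-size circuits and memory, its messages are not disclosed to the adversary, and every round uses a fresh key for a claw-free family whose adaptive hardcore bit property holds against quantum advice. The resulting bound implies theirs, including the finite-size term. With a suitable ratio between the two tests, its asymptotic rate is positive for every constant acceptance threshold above $2/3$ once the security parameter is large.
\end{abstract}

\maketitle

\section{Introduction}

Device-independent cryptography draws conclusions about a quantum device from its classical input-output behavior. Traditionally this requires two devices that cannot communicate. Brakerski, Christiano, Mahadev, Vazirani and Vidick~\cite{BCM} showed that one device suffices, as long as it cannot break a post-quantum assumption while the protocol runs.

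In each round of their protocol the device receives a key for a pair of claw-free functions and commits to an image $y$. It is then asked either for a \emph{preimage} $(b,x_b)$ of $y$ or for an \emph{equation} satisfied by $x_0\oplus x_1$. An honest quantum device can answer either question. The assumption, called the adaptive hardcore bit property, says that an efficient algorithm which outputs a preimage cannot also output an equation better than by guessing. The bit $b$ is the source of randomness.

The goal of the analysis is a lower bound on $\Hout$. Here $\hat{\boldsymbol\Pi}$ records the bits $b$, the registers $\mathbf{KTG}$ record the verifier's choices, $E$ belongs to an unbounded adversary who prepared the device, and $\Omega$ is the event that the verifier accepts. The main theorem of Merkulov and Arnon-Friedman~\cite[Theorem~34]{MAF} is an explicit bound of this kind. We prove it again, in a stronger form and by a much shorter argument.

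\subsection{Motivation and earlier work}

The original analysis~\cite{BCM} adapts the method of Miller and Shi~\cite{MS}, and uses Jordan's lemma to find a subspace on which the two measurements of the device are sufficiently incompatible. The proof in~\cite{MAF} is modular and quantitative. It projects the state onto valid preimages, decomposes the space into Jordan blocks, bounds the weight of the bad blocks, applies an uncertainty relation in the good ones, and undoes the projection with a continuity bound. It then applies the entropy accumulation theorem (EAT)~\cite{DFR}, and removes the equation outcomes with a chain rule and a second application of the EAT.

The later finite-size analyses that we know of follow the same route. Chakraborty~\cite{Cha} uses it for conference key agreement. Merkulov and Arnon~\cite{MA26} use it for a protocol based on commitments. For tests of CHSH type there are also single-round bounds from semidefinite programming~\cite{MA25} and from a disturbance argument~\cite{MAv}. These concern other protocols, and do not by themselves give a bound for many rounds.

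Each step of this route has a cost, both in length and in the final rate. We show that the geometry of the two measurements never has to be determined, and that no general accumulation theorem is needed.

\subsection{Main ideas and results}

Suppose that a round is a test with probability $\gamma$, that a test asks for an equation with probability $\beta$, and that the verifier accepts when at least $\gamma\omega n$ tests are won in $n$ rounds. Put
\begin{equation}\label{eq:parameters}
 q\coloneqq1-\beta\gamma\;,\qquad \kappa\coloneqq\min\{\beta,\,2(1-\beta)\}\;,\qquad Q\coloneqq\frac{1-\omega}{\kappa}\;.
\end{equation}
Under the assumptions of~\cite{MAF}, recalled in Definitions~\ref{def:ntcf} and~\ref{def:device}, Theorem~\ref{thm:main} gives, for $0<Q\le1/2$,
\begin{equation}\label{eq:informal}
 \Hout\ \ge\ n\bigl[q\,(1-h(Q))-\xi(\lambda)\bigr]-O(\sqrt n)\;.
\end{equation}
Here $h$ is the binary entropy and $\xi$ is negligible in the security parameter $\lambda$. The last term is explicit, and depends on $\beta,\gamma,\omega,\varepsilon$ and the acceptance probability. Corollary~\ref{cor:source} deduces the theorem of~\cite{MAF}.

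The intuition is that \emph{a measurement which disturbs a state produces randomness}. Consider a device that always finds a preimage and finds an equation with probability $1-Q$. If its preimage measurement is performed first, the assumption forces the latter probability down to about $1/2$. The relative entropy between the states before and after the preimage measurement is therefore at least about $1-h(Q)$. This relative entropy equals the entropy of the outcome given a purifying system~\cite{Col}. Relations of this kind are well known~\cite{CF,SZZ}.

To treat many rounds we follow Miller and Shi~\cite{MS}. We track the quantity $\Tr[\rho^{\alpha}]$, for $\alpha$ slightly above $1$, and give extra weight to won tests. The same kind of induction underlies quantum probability estimation~\cite{KZF}. Miller and Shi also argue through disturbance, which they measure in a Schatten norm, and they obtain a quadratic rate curve.

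Our contribution is the single-round estimate, Lemma~\ref{lem:round}. It rests on two observations.
\begin{enumerate}
\item The equation test itself witnesses the disturbance. Inserting it into Young's inequality gives a bound that is linear in the test, so averaging over keys costs nothing.
\item The operator Jensen inequality moves the power $\alpha$ past the key-dependent preimage measurement. The computational assumption is then applied once, to the key-independent state $\rho^\alpha/\Tr[\rho^\alpha]$.
\end{enumerate}

\section{Preliminaries}

Hilbert spaces are finite dimensional, $\log$ is in base $2$, and tensor factors of the identity are omitted. Throughout, $s\in(0,1]$ and $\alpha\coloneqq1+s$. For $A\ge0$ we write
\[
 \pw{A}\coloneqq\Tr[A^\alpha]\;.
\]

\subsection{Mathematical background}

We use the following textbook facts~\cite{Bha,Ara}. For $A,B\ge0$, a projection $\Pi$ and $p\ge1$,
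\begin{align}
 \alpha\Tr[AB]&\le\Tr[A^\alpha]+s\Tr[B^{\alpha/s}] &&\text{(Young)}\;,\label{eq:young}\\
 \Tr[(BAB)^p]&\le\Tr[B^{2p}A^p] &&\text{(Araki--Lieb--Thirring)}\;,\label{eq:alt}\\
 (\Pi A\Pi)^\alpha&\le\Pi A^\alpha\Pi &&\text{(operator Jensen, as $1\le\alpha\le2$)}\;.\label{eq:jensen}
\end{align}
Moreover, $A\le B$ implies $\pw{A}\le\pw{B}$ and $\sqrt A\le\sqrt B$. The next lemma is a form of the variational bounds in~\cite{FL,BFT}.

\begin{lemma}\label{lem:young}
For $A,B\ge0$ and $X>0$,
\[
 \alpha\Tr[AB^s]-s\Tr[XB^\alpha]\ \le\ \pw{X^{-\frac{s}{2\alpha}}AX^{-\frac{s}{2\alpha}}}\ \le\ \Tr[X^{-s}A^\alpha]\;.
\]
\end{lemma}
\begin{proof}
Let $C=X^{s/(2\alpha)}$. Apply Equation~\eqref{eq:young} to $C^{-1}AC^{-1}$ and $CB^sC$, whose product has trace $\Tr[AB^s]$. By Equation~\eqref{eq:alt}, $\Tr[(CB^sC)^{\alpha/s}]\le\Tr[XB^\alpha]$ and $\pw{C^{-1}AC^{-1}}\le\Tr[X^{-s}A^\alpha]$.
\end{proof}

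\subsection{Tools in quantum information theory}

\begin{definition}[Smooth min-entropy~\cite{Tom}]
For a state $\rho_{AB}$ and $\varepsilon\in(0,1)$, $\hmin(A|B)_\rho$ is the largest $m$ for which there are a sub-normalized state $\tilde\rho_{AB}$ and a state $\sigma_B$ with
\[
 \tilde\rho_{AB}\le2^{-m}\id_A\otimes\sigma_B\qquad\text{and}\qquad\bigl\|\sqrt\rho\sqrt{\tilde\rho}\bigr\|_1\ge\sqrt{1-\varepsilon^2}\;.
\]
\end{definition}

This quantity is non-negative when $A$ is classical, and it does not decrease when a channel is applied to $B$. The following bound is standard~\cite{TCR,Tom}. We include a proof so that the entire argument is visible. Its second half is the construction of Datta and Renner~\cite{DR}, and a similar derivation appears in~\cite{BE}.

\begin{lemma}[Smoothing]\label{lem:smooth}
For all states $\rho_{AB}$ and $\sigma_B>0$,
\[
 \hmin(A|B)_\rho\ \ge\ -\frac1s\log\Bigl(\frac{2}{\varepsilon^2}\,\pw{\sigma_B^{-\frac{s}{2\alpha}}\rho_{AB}\,\sigma_B^{-\frac{s}{2\alpha}}}\Bigr)\;.
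\]
\end{lemma}
\begin{proof}
Let $m$ be the right-hand side and $\Lambda=2^{-m}\id_A\otimes\sigma_B$. Let $\Delta$ be the positive part of $\rho-\Lambda$, and let $P$ project onto its support. Lemma~\ref{lem:young}, applied to $\rho$, $P$ and $\Lambda$, gives
\[
 \Tr\Delta\le\alpha\Tr[\rho P]-s\Tr[\Lambda P]\le\pw{\Lambda^{-\frac{s}{2\alpha}}\rho\,\Lambda^{-\frac{s}{2\alpha}}}=\varepsilon^2/2\;.
\]
The operator $C=\Lambda^{1/2}(\Lambda+\Delta)^{-1/2}$ is a contraction. Since $\rho\le\Lambda+\Delta$, the sub-normalized state $\tilde\rho=C\rho C^\dagger$ satisfies $\tilde\rho\le\Lambda$. With $\bar C=(C+C^\dagger)/2\le\id$,
\[
 \Tr[(\id-\bar C)\rho]\le\Tr[(\id-\bar C)(\Lambda+\Delta)]=\Tr[\Lambda+\Delta]-\Tr[\Lambda^{1/2}(\Lambda+\Delta)^{1/2}]\le\Tr\Delta\;.
\]
By Uhlmann's theorem, $\|\sqrt\rho\sqrt{\tilde\rho}\|_1\ge|\Tr[C\rho]|\ge1-\varepsilon^2/2\ge\sqrt{1-\varepsilon^2}$.
\end{proof}

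\subsection{Post-quantum cryptography}

The protocol uses a noisy trapdoor claw-free (NTCF) family~\cite{BCM}. We list only the parts of~\cite[Definition~20]{MAF} that are relevant to soundness.

\begin{definition}[Assumptions on the NTCF family]\label{def:ntcf}
An algorithm $\mathrm{Gen}(1^\lambda)$ samples a key $k$ and a trapdoor. The key determines a perfect matching $\mathcal R_k\subseteq\mathcal X\times\mathcal X$, where $\mathcal X\subseteq\{0,1\}^w$, and sets $G_{k,b,x}\subseteq\{0,1\}^w$. From an image $y$, the trapdoor computes two values $x_0(y)$ and $x_1(y)$. The following hold.
\begin{itemize}
\item \textbf{Public check.} There is an efficient deterministic algorithm $\mathrm{Chk}_k$, which does not use the trapdoor, such that $\mathrm{Chk}_k(b,x,y)=1$ implies $x=x_b(y)$ and $(x_0(y),x_1(y))\in\mathcal R_k$.
\item \textbf{Adaptive hardcore bit.} Let $H_k$ consist of the tuples $(b,x_b,d,d\cdot(x_0\oplus x_1))$ with $b\in\{0,1\}$, $(x_0,x_1)\in\mathcal R_k$ and $d\in G_{k,0,x_0}\cap G_{k,1,x_1}$. Let $\bar H_k$ consist of the same tuples with the last bit flipped. For every quantum polynomial-time algorithm $\mathcal A$ and every polynomial-size advice state $\sigma$ independent of $k$, the advantage
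\[
 \bigl|\Pr[\mathcal A(k,\sigma)\in H_k]-\Pr[\mathcal A(k,\sigma)\in\bar H_k]\bigr|
\]
is negligible in $\lambda$, where $k$ is sampled by $\mathrm{Gen}(1^\lambda)$.
\end{itemize}
\end{definition}

The sets $H_k$ and $\bar H_k$ are disjoint because $\mathcal R_k$ is a matching.

\section{Randomness certification}

We analyze Protocol~1 of~\cite{MAF}. Our threshold $\omega$ equals $\omega_{\rm exp}-\delta_{\rm est}/\gamma$ in the notation used there.

\begin{protocol}\label{prot}
The parameters are $n\in\mathbb N$, $\gamma\in(0,1]$, $\beta\in(0,1)$ and $\omega\in[0,1]$. For $i=1,\dots,n$:
\begin{enumerate}
\item The verifier samples a fresh key $K_i$ with its trapdoor and sends the key. The device returns an image $y$.
\item The verifier sets $G_i=0$ (test) with probability $\gamma$, and $G_i=1$ (generation) otherwise. In a test it sets $T_i=1$ with probability $\beta$. In all other cases $T_i=0$. It sends $T_i$.
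\item If $T_i=0$, the device returns $(b,x)$, which is valid if $\mathrm{Chk}_{K_i}(b,x,y)=1$. The verifier records $\hat\Pi_i=b$ for a valid answer and $\hat\Pi_i=2$ otherwise.
\item If $T_i=1$, the device returns $(u,d)$, which is valid if $d\in G_{K_i,0,x_0(y)}\cap G_{K_i,1,x_1(y)}$ and $u=d\cdot(x_0(y)\oplus x_1(y))$. The verifier records $\hat\Pi_i={\perp}$.
\end{enumerate}
A test is won if its answer is valid. The verifier accepts if at least $\gamma\omega n$ tests are won.
\end{protocol}

We denote acceptance by $\Omega$, its probability by $p_\Omega$, and the final state conditioned on it by $\rho_{|\Omega}$. The verifier's choices $\Theta_i\coloneqq(K_i,T_i,G_i)$ are independent across rounds and independent of the initial state. It is convenient to regard the trapdoor as a part of $K_i$ that the device does not receive. Conditioning on it can only lower the entropy.

\subsection{Single-round entropy}

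\subsubsection{Devices and the computational assumption}

\begin{definition}[Efficient device]\label{def:device}
The device and the adversary start in an arbitrary state $\rho^{\rm in}_{R_0E}$, and the protocol does not act on $E$. In round $i$ the device proceeds as follows.
\begin{enumerate}
\item Given the key $k$, it applies an isometry $V_k:R_{i-1}\to YZ$ and measures $Y$ to obtain $y$.
\item Given the challenge $T$, it applies a unitary $U_{k,T}$ to $Z$, controlled on $Y$, and measures some qubits of $Z$ to obtain its answer.
\item It prepares its next memory $R_i$ from the systems it holds.
\end{enumerate}
Measurements are in the computational basis. The maps $V$ and $U$ are circuits that take $k$ and $(k,T)$ as inputs, and they may depend on $i$. The sizes of these circuits and of the memories are bounded by a fixed polynomial in $\lambda$.
\end{definition}

Any device with polynomial-size circuits and memory takes this form once its internal measurements are deferred.

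Fix a round. Let $\{\Pi_k^0,\Pi_k^1,\Pi_k^2\}$ be the projective measurement on $YZ$ that gives $\hat\Pi$ when $T=0$. Let $M_k$ be the projection on $YZ$ that corresponds to a valid answer when $T=1$. Each of these operators is a computational-basis projection conjugated by $U_{k,T}$, so it commutes with the measurement of $Y$. For an operator $\sigma$ on $R_{i-1}$ we write $\sigma_k\coloneqq V_k\sigma V_k^\dagger$.

The assumption enters only through the next lemma. Its proof is the reduction of~\cite[Lemma~7.1]{BCM}, which asks both questions in turn. We need only a one-sided bound, on average over the key.

\begin{lemma}\label{lem:crypto}
There is a negligible function $\eta=\eta(\lambda)\ge0$, depending only on the NTCF family and the size bound of the device, such that in every round and for every state $\sigma$ on $R_{i-1}$,
\[
 \E_k\sum_{b\in\{0,1\}}\Tr\bigl[(2M_k-\id)\,\Pi_k^b\sigma_k\Pi_k^b\bigr]\le\eta\;.
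\]
\end{lemma}
\begin{proof}
The algorithm $\mathcal A$ runs the device on $\sigma$ with key $k$ and challenge $0$, obtaining $y$ and $(b,x)$. If $\mathrm{Chk}_k(b,x,y)=0$, it outputs $\perp$. Otherwise it applies $U_{k,1}U_{k,0}^\dagger$, measures $(u,d)$, and outputs $(b,x,d,u)$.

For given $k,y,b$, at most one $x$ passes the check. Hence passing it with the bit $b$ and undoing $U_{k,0}$ acts as the projection $\Pi_k^b$. The left-hand side is therefore $2p_2-p_1$, where $p_1$ is the probability that the first answer is valid and $p_2$ is the probability that both are. The output lies in $H_k$ with probability at least $p_2$, and in $\bar H_k$ with probability at most $p_1-p_2$. So $2p_2-p_1$ is at most the advantage of $\mathcal A$.

For each $\lambda$, choose the circuits and the state that maximize this advantage within the size bound, and give both to $\mathcal A$ as advice. The maximum, $\eta(\lambda)$, is negligible by Definition~\ref{def:ntcf}.
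\end{proof}

\subsubsection{The single-round bound}

Fix $t\in(0,1/2]$ and put
\begin{equation}\label{eq:tangent}
 r\coloneqq\ln(2-2t)\;,\qquad\ell\coloneqq\ln\frac{1-t}{t}\;,\qquad F_t(x)\coloneqq\frac{r-\ell x}{\ln2}\;.
\end{equation}
The line $F_t$ is the tangent to $1-h$ at $t$. We have $0\le r\le\min\{\ell,\ln2\}$.

For a choice $\theta$ of the verifier and $\pi\in\{0,1,2,\perp\}$, define a completely positive map $\mathcal N^i_{\theta,\pi}:R_{i-1}\to R_i$ as follows. It runs round $i$ with the choice $\theta$ and sums the unnormalized branches in which $\hat\Pi_i=\pi$. Each branch in which a test is won is multiplied by $(1+z)^{1/\alpha}$, where
\begin{equation}\label{eq:z}
 z\coloneqq\frac{qs\ell}{\alpha\gamma\kappa}\;.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that $s\ell\le1$. For every operator $\phi\ge0$ on $R_{i-1}E$,
\[
 \E_\theta\sum_\pi\pw{\mathcal N^i_{\theta,\pi}(\phi)_E}\le e^{\chi}\,\pw{\phi_E}\;,\qquad\text{where}\quad\chi\coloneqq\gamma z-\frac{qs}{\alpha}\bigl(r-\eta-s\ell^2\bigr)\;.
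\]
\end{lemma}
\begin{proof}
By homogeneity we may assume that $\pw{\phi_E}=1$. The proof has three steps.
\begin{enumerate}
\item \emph{Passing to the side of the device.} Let $|\phi\rangle$ on $R_{i-1}JE$ purify $\phi$, and let $\rho$ be its marginal on $R_{i-1}J$. The two marginals of a bipartite vector have the same nonzero eigenvalues. Thus $\sigma\coloneqq\rho^\alpha$ is a normalized state. It does not depend on $k$, and $\sigma_k=\rho_k^\alpha$. The same fact, applied to $N^{1/2}V_k|\phi\rangle$ for any $N\ge0$ on $YZ$, gives
\begin{equation}\label{eq:schmidt}
 \pw{\Tr_{YZ}[NV_k\phi V_k^\dagger]}=\pw{N^{1/2}\rho_kN^{1/2}}\;.
\end{equation}
Let $\tau_{k,b}\coloneqq\Pi_k^b\rho_k\Pi_k^b$ and define
\[
 S\coloneqq\E_k\sum_{b=0}^2\pw{\tau_{k,b}}\;,\qquad e_p\coloneqq\E_k\pw{\tau_{k,2}}\;,\qquad e_m\coloneqq1-\E_k\Tr[M_k\sigma_k]\;.
\]
The last two numbers play the role of the error rates of the two tests. By Equation~\eqref{eq:jensen},
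\begin{equation}\label{eq:pinch}
 \tau_{k,b}^\alpha\le\Pi_k^b\sigma_k\Pi_k^b\;.
\end{equation}
In particular, $S\le1$ and $e_p\le\E_k\Tr[\Pi_k^2\sigma_k]$.

\item \emph{Bounding $S$.} Let $\delta\coloneqq1-2t$ and $X_k\coloneqq\id+\delta(2M_k-\id)$. Let $\tau_k\coloneqq\sum_b\tau_{k,b}$. Its summands have orthogonal supports, so $\Tr[\rho_k\tau_k^s]=\sum_b\pw{\tau_{k,b}}$. Lemma~\ref{lem:young}, applied to $\rho_k$, $\tau_k$ and $X_k$, gives
\[
 \alpha S\le\E_k\Tr[X_k^{-s}\sigma_k]+s\,\E_k\Tr[X_k\tau_k^\alpha]\;.
\]
The operator $\ln X_k=r\id-\ell(\id-M_k)$ has norm at most $\ell$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the first term satisfies
\[
 \E_k\Tr[X_k^{-s}\sigma_k]\le1-s(r-\ell e_m)+s^2\ell^2\;.
\]
In the second term, use Equation~\eqref{eq:pinch} for $b=0,1$ and $X_k\le(1+\delta)\id$ for $b=2$. Then apply Lemma~\ref{lem:crypto} to the marginal of $\sigma$ on $R_{i-1}$:
\[
 \E_k\Tr[X_k\tau_k^\alpha]\le\E_k\!\sum_{b\in\{0,1\}}\!\Tr[X_k\Pi_k^b\sigma_k\Pi_k^b]+(1+\delta)e_p\le(1-e_p+\delta\eta)+(1+\delta)e_p\;.
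\]
This is at most $1+\eta+\ell e_p/2$, because $\delta=\tanh(\ell/2)\le\min\{1,\ell/2\}$. Altogether,
\begin{equation}\label{eq:S}
 S\le1-\frac s\alpha\bigl(r-\eta-s\ell^2\bigr)+\frac{s\ell}{\alpha}\Bigl(e_m+\frac{e_p}2\Bigr)\;.
\end{equation}

\item \emph{Averaging over the type of round.} We evaluate each type with Equation~\eqref{eq:schmidt}.
\begin{itemize}
\item A generation round has probability $1-\gamma$ and contributes $S$.
\item A preimage test has probability $\gamma(1-\beta)$ and contributes $S+z(S-e_p)\le S+z(1-e_p)$.
\item An equation test has probability $\gamma\beta$. Its only term is $\pi={\perp}$, with $N=(\id+zM_k)^{1/\alpha}$. By Equation~\eqref{eq:alt} it contributes at most $\E_k\Tr[N^\alpha\sigma_k]=1+z(1-e_m)$.
\end{itemize}
Since $(1-\beta)e_p+\beta e_m\ge\kappa(e_m+e_p/2)$, the average is at most
\[
 qS+(1-q)+\gamma z-\gamma z\kappa\Bigl(e_m+\frac{e_p}2\Bigr)\;.
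\]
Insert Equation~\eqref{eq:S}. The error rates cancel by the choice of $z$, leaving $1+\chi\le e^\chi$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Entropy accumulation}

Lemma~\ref{lem:round} holds for every positive operator, so it can be applied to its own outputs. This gives the bound for $n$ rounds.

\begin{theorem}\label{thm:main}
Run Protocol~\ref{prot} with a family as in Definition~\ref{def:ntcf} and a device as in Definition~\ref{def:device}, and suppose that $p_\Omega>0$. For all $\varepsilon\in(0,1)$ and $t\in(0,1/2]$,
\[
 \Hout\ \ge\ n\bigl[qF_t(Q)-\xi(\lambda)\bigr]-4\Bigl(1+\frac{D_t}{\sqrt\gamma}\Bigr)\sqrt{nL}\;.
\]
Here $q,\kappa,Q$ and $F_t$ are given by Equations~\eqref{eq:parameters} and~\eqref{eq:tangent}, the function $\xi\coloneqq\eta/\ln2$ is negligible, and
\[
 D_t\coloneqq\frac q\kappa\log\frac{1-t}t\;,\qquad L\coloneqq1-2\log(\varepsilon p_\Omega)\;.
\]
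\end{theorem}
\begin{proof}
If $n<L$, the right-hand side is negative and there is nothing to prove. Otherwise set
\[
 a\coloneqq\frac{q\ell}{\kappa\sqrt\gamma}\;,\qquad v\coloneqq1+2a\;,\qquad s\coloneqq\frac1v\sqrt{\frac Ln}\;.
\]
From $\kappa\le1$ and $\kappa\le2q$ we get $q\ell\le a$ and $\ell\le2a$. In particular $s\le1$ and $s\ell\le1$.

Restrict $E$ to the support of $\rho_E\coloneqq\rho^{\rm in}_E$. Let $\Gamma\coloneqq\rho_E^{-s/(2\alpha)}$ and $\phi\coloneqq\Gamma\rho^{\rm in}\Gamma$, so that $\pw{\phi_E}=\Tr\rho_E=1$. Put $\phi^{\bth,\bpi}\coloneqq\mathcal N^n_{\theta_n,\pi_n}\circ\dots\circ\mathcal N^1_{\theta_1,\pi_1}(\phi)$. Applying Lemma~\ref{lem:round} to rounds $n,n-1,\dots,1$ gives
\[
 \E_{\bth}\sum_{\bpi}\pw{\phi_E^{\bth,\bpi}}\le e^{n\chi}\;.
\]

The conditioned state of $\hat{\boldsymbol\Pi}\boldsymbol\Theta E$ is
\[
 \rho_{|\Omega}=\frac1{p_\Omega}\sum_{\bth,\bpi}\Pr[\bth]\;|\bpi,\bth\rangle\langle\bpi,\bth|\otimes\rho_E^{\bth,\bpi}\;,
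\]
where $\rho_E^{\bth,\bpi}$ is the sum of the accepted branches with choices $\bth$ and record $\bpi$. Every accepted branch wins at least $\gamma\omega n$ tests, and $\Gamma$ commutes with the protocol. Therefore
\[
 \Gamma\rho_E^{\bth,\bpi}\Gamma\le(1+z)^{-\gamma\omega n/\alpha}\,\phi_E^{\bth,\bpi}\;.
\]
With $\sigma\coloneqq\sum_{\bth}\Pr[\bth]\,|\bth\rangle\langle\bth|\otimes\rho_E$, it follows that
\[
 \pw{\sigma^{-\frac s{2\alpha}}\rho_{|\Omega}\,\sigma^{-\frac s{2\alpha}}}=p_\Omega^{-\alpha}\,\E_{\bth}\sum_{\bpi}\pw{\Gamma\rho_E^{\bth,\bpi}\Gamma}\le p_\Omega^{-2}(1+z)^{-\gamma\omega n}e^{n\chi}\;.
\]
Lemma~\ref{lem:smooth} now gives
\begin{equation}\label{eq:exact}
 \Hout\ge\frac n{\ln2}\cdot\frac{\gamma\omega\ln(1+z)-\chi}{s}-\frac Ls\;.
\end{equation}

It remains to simplify. Using $\ln(1+z)\ge z-z^2/2$ and $\gamma z(1-\omega)=qs\ell Q/\alpha$,
\begin{align*}
 \frac{\gamma\omega\ln(1+z)-\chi}{s}&\ge\frac q\alpha\bigl(r-\ell Q-\eta-s\ell^2\bigr)-\frac{\gamma z^2}{2s}\\
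 &\ge q(r-\ell Q)-\eta-s\Bigl(1+2a^2+\frac{a^2}2\Bigr)\ \ge\ q(r-\ell Q)-\eta-sv^2\;.
\end{align*}
The second inequality uses $x/\alpha\ge x-s$ for $x\le1$, together with $q\ell^2\le2a^2$ and $\gamma z^2\le s^2a^2$. The right-hand side of Equation~\eqref{eq:exact} is thus at least
\[
 n\bigl[qF_t(Q)-\xi\bigr]-\Bigl(1+\frac1{\ln2}\Bigr)v\sqrt{nL}\;.
\]
Since $v=1+2\ln2\cdot D_t/\sqrt\gamma$, the coefficient of $\sqrt{nL}$ is at most $4(1+D_t/\sqrt\gamma)$.
\end{proof}

\subsection{Randomness rates}

The choice $t=Q$ gives Equation~\eqref{eq:informal}. For $\beta=2/3$ we have $Q=\frac32(1-\omega)$, which is below $1/2$ whenever $\omega>2/3$. For example, take $\beta=2/3$, $\gamma=0.1$, $\omega=0.95$, $\varepsilon=p_\Omega=10^{-5}$ and $n=10^8$. Theorem~\ref{thm:main} then certifies more than $0.51-\xi$ bits per round.

We now check that Theorem~\ref{thm:main} contains the theorem of~\cite{MAF}. This is a comparison of two formulas. The single-round function of~\cite{MAF} is
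\[
 g(\omega;\beta)=\min_{(1-\beta)\omega_p+\beta\omega_m=\omega}\ \max_{c\in(1/2,1]}\Bigl[\max\{0,1-\zeta\}\Bigl(\log\frac1c-h(\omega_m-2\epsilon_p-\zeta)\Bigr)-\epsilon_p\log3-(1+\epsilon_p)\,h\Bigl(\frac{\epsilon_p}{1+\epsilon_p}\Bigr)\Bigr]
\]
for $\omega\in[1/2,1]$. The minimum is over probabilities $\omega_p,\omega_m$, and
\[
 \epsilon_p=\sqrt{1-\omega_p}\;,\qquad\zeta=\frac{10}{(2c-1)^2}\Bigl(\sqrt{2\epsilon_p}+\sqrt{1-\omega_m}\Bigr)\;.
\]
Of the terms involving $h$, we will use only that $h\ge0$.

The rate $\mu_{\rm opt}$ of~\cite{MAF} is obtained by inserting a min-tradeoff function into the EAT, with output dimension $6$. Up to the negligible term, this function is $q\,g(\cdot\,;\beta)$, taken there to be convex, and replaced beyond a cutoff by a tangent in order to bound its slope. To cover every cutoff at once, we allow all Lipschitz minorants and define
\begin{equation}\label{eq:muopt}
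 \mu_{\rm opt}(\varepsilon)\coloneqq\sup_{f,D}\Bigl[f(\omega)-\frac2{\sqrt n}\Bigl(\log13+\frac D\gamma\Bigr)\sqrt{1-2\log(\varepsilon p_\Omega)}\Bigr]\;.
\end{equation}
The supremum is over $D\ge0$ and $D$-Lipschitz functions $f\le q\,g(\cdot\,;\beta)$ on $[1/2,1]$. The quotient $D/\gamma$ is the slope with respect to the frequency $\gamma\omega$ of won tests, which is the gradient that enters the EAT. Theorem~34 of~\cite{MAF} asserts that
\begin{equation}\label{eq:source}
 \Hout\ge n\bigl(\mu_{\rm opt}(\varepsilon/4)-\xi(\lambda)-\gamma\bigr)-2\log7\,\sqrt{1-2\log(\varepsilon p_\Omega/4)}-3\log\frac1{1-\sqrt{1-(\varepsilon/4)^2}}
\end{equation}
for some negligible $\xi$. We comment on the sign of the last term after the proof.

\begin{corollary}\label{cor:source}
Under the assumptions of Theorem~\ref{thm:main}, for every $\omega\in[1/2,1]$,
\[
 \Hout\ge n\bigl(\mu_{\rm opt}(\varepsilon)-\xi(\lambda)\bigr)\;.
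\]
In particular, Equation~\eqref{eq:source} holds.
\end{corollary}
\begin{proof}
Let $F=1-h$ on $[0,1/2]$ and $F=0$ on $[1/2,\infty)$. We first show that
\begin{equation}\label{eq:gF}
 g(\omega;\beta)\le\max\{0,1-10\sqrt Q\}\le F(2Q)\;.
\end{equation}
The bracket in the definition of $g$ is at most $\max\{0,1-\zeta\}$. Moreover $\zeta\ge10\sqrt{Q'}$, where $Q'=(1-\omega_m)+(1-\omega_p)/2$. If $Q\le1/2$, we attain $Q'=Q$ by taking $\omega_p=1$ when $\kappa=\beta$, and $\omega_m=1$ otherwise. If $Q>1/2$, we start from the pair used for $Q=1/2$ and decrease it until its average is $\omega$, which gives $Q'\ge1/2$. This proves the first inequality. The second follows from $h(x)\le2\sqrt x$.

Now fix $f$ and $D$ as in Equation~\eqref{eq:muopt}. Write $f(\omega)=q\varphi(x)$ with $x=2Q=2(1-\omega)/\kappa$. Then $\varphi\le F$, and $\varphi$ is $\nu$-Lipschitz with $\nu=D\kappa/(2q)$. Choose
\[
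 t\coloneqq\min\Bigl\{\frac12,\ \max\Bigl\{x,\frac1{1+2^\nu}\Bigr\}\Bigr\}\;.
\]
Then $\log\frac{1-t}t\le\nu$, so $D_t\le D/2$. If $t\le x$, then $t=x$ or $t=1/2$, and $F_t(x)=F(x)\ge\varphi(x)$. If $t>x$, then $F_t$ has slope $-\nu$, and
\[
 F_t(x)=F(t)+\nu(t-x)\ge\varphi(t)+\nu(t-x)\ge\varphi(x)\;.
\]
In both cases $qF_t(Q)\ge qF_t(x)\ge f(\omega)$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:slack}
 \Hout\ge n\bigl(f(\omega)-\xi\bigr)-2\Bigl(2+\frac D\gamma\Bigr)\sqrt{nL}\;.
\end{equation}
Since $2<\log13$, taking the supremum proves the claim. Equation~\eqref{eq:source} follows because $\mu_{\rm opt}(\varepsilon/4)\le\mu_{\rm opt}(\varepsilon)$ and its remaining terms are losses.
\end{proof}

In~\cite{MAF} the last term of Equation~\eqref{eq:source} is printed with the opposite sign. This is a misprint, since the bound would then diverge as $\varepsilon\to0$ at fixed $n$. Even the printed version follows from Equation~\eqref{eq:slack} when $n\ge L'\coloneqq1-2\log(\varepsilon p_\Omega/4)$, and hence whenever $\mu_{\rm opt}(\varepsilon/4)\ge0$. Indeed, the size of that term is at most $3\log(32/\varepsilon^2)\le3L'\le2(\log13-2)\sqrt{nL'}$.

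The same proof also bounds the entropy of the generation rounds alone. Record $\perp$ in every test round, and replace $q$ by $1-\gamma$ in $z$ and $\chi$. By Equation~\eqref{eq:alt}, a preimage test then contributes at most $1+z(1-e_p)$, so Lemma~\ref{lem:round} still holds. Theorem~\ref{thm:main} follows with $(1-\gamma)F_t(Q)$ in place of $qF_t(Q)$ and the same finite-size term.

\section{Conclusion and outlook}

The adaptive hardcore bit property says that the preimage measurement of a successful device disturbs its equation test. Lemma~\ref{lem:round} turns this statement directly into an inequality that can be iterated over the rounds. This replaces both the reduction to qubits and the entropy accumulation theorem. It also improves the noise tolerance: by Equation~\eqref{eq:gF}, the rate of~\cite{MAF} can be positive only for $Q<1/100$, whereas $1-h(Q)$ is positive for all $Q<1/2$.

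Two questions are not addressed by this argument.
\begin{enumerate}
\item As in~\cite{MAF}, the assumption must hold against quantum advice. Here the reason is that the state $\rho^\alpha$ need not be efficiently preparable. Can the same rate be obtained without advice?
\item The operator $X_k$ is tailored to the equation test. Is there an equally short finite-size analysis of the tests of CHSH type studied in~\cite{MA25,MA26}?
\end{enumerate}

\end{document}
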